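# On the Computational Price of Robustness for the $R^{(\alpha)}$-Posterior in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuning parameter $\alpha$ of the $R^{(\alpha)}$-posterior is usually chosen by weighing efficiency against robustness. We show that it also determines how many observations a standard sampler needs. We consider linear regression with $p$ Gaussian covariates, unknown error variance, a $N(0,\tau^2I_p)$ prior on the coefficients and a small constant fraction of adversarial responses. There is a sharp threshold $n^*=C^*\tau^\alpha p^{1+\alpha/2}$, with $C^*$ explicit. Above it, the posterior satisfies a dimension-free isoperimetric inequality on the whole parameter space, and a random walk Metropolis chain started from a prior draw of the coefficients mixes in polynomial time. Below it, the same chain stays far from the truth for exponentially many steps, although the posterior mean is accurate as soon as $n\gg p\log p$. We also find the exact exponential decay rate of the isoperimetric constant. For $\alpha<1$, knowing the error variance makes sampling strictly harder.

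## 1 Introduction

A robust Bayes procedure is useful only if it can be computed, and discounting outliers typically destroys the log-concavity on which most sampling guarantees rest. We study this tension for the $R^{(\alpha)}$-posterior of Ghosh and Basu [10], which is built on the density power divergence [5].

Majumder, Basu and Ghosh [15] developed its theory for independent non-homogeneous observations. Their leading example is the regression model $x_i\sim N(z_i^T\beta,\sigma^2)$, $i=1,\dots,n$, with $\beta\in\mathbb R^p$. Write $\theta=(\beta,s)$ with $s=\log\sigma$, and put
$$c_\alpha=(2\pi)^{-\alpha/2},\qquad \zeta=c_\alpha(1+\alpha)^{-3/2},\qquad \alpha>0.$$
Up to an additive constant, the $\alpha$-likelihood is
$$Q(\theta)=\sigma^{-\alpha}\sum_{i=1}^n\Big[\frac{c_\alpha}{\alpha}\,e^{-\alpha(x_i-z_i^T\beta)^2/(2\sigma^2)}-\zeta\Big].$$
The $R^{(\alpha)}$-posterior $\mu$ has density proportional to $e^{Q}$ with respect to the prior. Its mean is the expected $R^{(\alpha)}$-posterior estimator (ERPE).

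For fixed $p$, [15] gives a Bernstein–von Mises theorem for $\mu$ and approximates the ERPE by Laplace's method. In applications, $\mu$ is usually explored by importance sampling or Metropolis chains; see [18] for a survey and a bootstrap alternative. This suggests the following question. *How many observations are needed before a standard chain, started from the prior, can compute the ERPE, and how does that number depend on $\alpha$?*

Existing theory does not answer it. Polynomial-time guarantees for non-log-concave posteriors typically require approximate normality [6], or a start inside a region of local log-concavity [17]. Landscape results for robust losses [16] ignore volume, which is decisive here. Agrawal, Grazzi and Roberts [1] study a different obstruction, caused by small local modes.

The closest work is that of Bandeira, Maillard, Nickl and Wang [4], which builds on [7]. They show that an entropic barrier can trap local chains even when the posterior is unimodal. Their regression maps are constructed for this purpose, their starting points are specially chosen, and they give no matching upper bound.

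We show that such a barrier occurs in the basic robust regression model, and we locate it exactly. Our upper and lower bounds meet in the constant, use the same natural initialization, and allow adversarial responses. To our knowledge, the upper bound is also the first global dimension-free isoperimetric inequality for a redescending pseudo-posterior under such contamination.

The exponent has a simple heuristic explanation. At a large distance $R$ from the true coefficient, the best scale is $\sigma\approx R$, where $Q\approx\zeta nR^{-\alpha}/\alpha$. Per unit of $\log R$, the data therefore pull inward with force $\zeta nR^{-\alpha}$, while volume pushes outward with force $p$. The prior lives at $R\asymp\tau\sqrt p$, so the data win only if $n\gtrsim p(\tau\sqrt p)^\alpha$.

Section 2 gives the threshold for the posterior itself, and Section 3 the threshold for Metropolis chains. Section 4 treats known error variance, and Section 5 concludes. The proofs are collected in the Appendix.

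## 2 Isoperimetry of the $R^{(\alpha)}$-Posterior

We use the following assumptions.

**(C1)** The $z_i$ are IID $N(0,I_p)$. The clean responses are $z_i^T\beta_0+\sigma_0e_i$, with $e_i$ IID $N(0,1)$ and independent of the design.

**(C2)** Under the prior, $\beta\sim\pi=N(0,\tau^2I_p)$, and $s$ is independent of $\beta$ with density $e^{-w(s)}$. Here $w\in C^2(\mathbb R)$ and
$$|w'(s)|+|w''(s)|\le C(1+e^{-2s}),\qquad \sup w'<\infty,\qquad \liminf_{s\to\infty}w'(s)>0.$$

**(C3)** The quantities $\alpha,\tau,\sigma_0,w$ are fixed, while $p\to\infty$ and $n/p\to\infty$. With $L=\tau\sqrt p$,
$$b_n=\frac{\|\beta_0\|}{L}\to b\in[0,\infty),\qquad \kappa_n=\frac{\zeta n}{pL^{\alpha}}\to\kappa\in[0,\infty].$$

Assumption (C2) covers inverse gamma priors on $\sigma^2$ and half-$t$ priors on $\sigma$.

We say that a statement holds **under light contamination** if there is a constant $\epsilon_0>0$ with the following property. With probability tending to one over the clean data, the statement holds simultaneously for all ways of replacing at most $\epsilon_0n$ responses by arbitrary values. The constant $\epsilon_0$ may depend on the fixed quantities, on $b$ and $\kappa$, and on any stated tolerance. Clean data are included.

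The Cheeger constant $\mathrm{Ch}(\mu)$ is the largest number such that
$$\mathrm{Ch}(\mu)\,\inf_{m\in\mathbb R}\int|f-m|\,d\mu\le\int\|\nabla f\|\,d\mu$$
for all bounded Lipschitz $f$. By Cheeger's inequality, the Poincaré constant of $\mu$ is at most $4/\mathrm{Ch}(\mu)^2$.

Define
$$K(t)=(1-t)\,t^{\alpha/2}(1+b^2t)^{1+\alpha/2},\qquad \kappa^*=\max_{0<t<1}K(t),\qquad n^*=\frac{\kappa^*}{\zeta}\,\tau^\alpha p^{1+\alpha/2}.$$
Thus $n/n^*\to\kappa/\kappa^*$. For $y>0$, let $t_0(y)$ be the positive root of $t+b^2t^2=y^2$, and put
$$H_0(y)=\frac1{t_0(y)}-1,\qquad \Delta(\kappa)=\int_0^\infty y\,\big(H_0(y)-\kappa y^{-2-\alpha}\big)_+\,dy.$$
Since $y^{2+\alpha}H_0(y)=K(t_0(y))$, we have $\Delta(\kappa)>0$ exactly when $\kappa<\kappa^*$.

**Theorem 2.1.** *Assume (C1)–(C3).*

*(a) If $\kappa>\kappa^*$, there is a constant $c>0$ such that $\mathrm{Ch}(\mu)\ge c$ under light contamination.*

*(b) If $0<\kappa<\kappa^*$, then for every $\gamma>0$, under light contamination,*
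$$\big|p^{-1}\log\mathrm{Ch}(\mu)+\Delta(\kappa)\big|\le\gamma .$$

Part (a) involves no truncation of the parameter space and no upper bound on $n$. The next result, a routine concentration statement, shows that the transition is not a statistical one.

**Theorem 2.2.** *Assume (C1)–(C3) and $n/(p\log p)\to\infty$. For every $\gamma>0$, under light contamination, $\int\|\beta-\beta_0\|\,d\mu\le\gamma$. In particular, the ERPE of $\beta$ is within $\gamma$ of $\beta_0$.*

**Example 2.1 [Signal small relative to the prior].** For $b=0$,
$$\kappa^*=\frac{2}{2+\alpha}\Big(\frac{\alpha}{2+\alpha}\Big)^{\alpha/2},$$
so that $n^*\to p$ as $\alpha\downarrow0$. Table 1 evaluates the asymptotic formula. □

*Table 1: The threshold $n^*$ for $b=0$.*

| $\alpha$ | 0.10 | 0.25 | 0.50 | 0.75 | 1.00 |
|---|---|---|---|---|---|
| $\kappa^*/\zeta$ | 1.03 | 1.19 | 1.56 | 2.06 | 2.73 |
| $n^*$ at $p=100$, $\tau=10$ | 164 | 376 | 1556 | 6516 | 27289 |

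## 3 Markov Chain Computation of the ERPE

Let $P$ be the lazy random walk Metropolis kernel for $\mu$. It holds with probability $1/2$, and otherwise proposes $\theta+h\xi$ with $\xi\sim N(0,I_{p+1})$. We assume that, for some constant $A$,
$$n^{-A}\le h\le A(np)^{-1/2}. \tag{1}$$
The upper end is the usual scaling for a $p$-dimensional posterior whose coordinates have variance of order $1/n$.

The chain $(\theta^{(k)})$ starts from the law $\nu$ that draws $\beta$ from the prior and then $s$ from its full conditional $\mu(ds\mid\beta)$. We call a chain *trapped* if, for some $c>0$ and with probability tending to one given the data,
$$\|\beta^{(k)}-\beta_0\|\ge c\sqrt p\qquad\text{for all }k\le e^{cp}.$$

**Theorem 3.1.** *Assume (C1)–(C3) and (1). The following hold under light contamination.*

*(a) If $\kappa>\kappa^*$, then $\|\nu P^k-\mu\|_{TV}\le e^{-n}$ for all $k\ge Cn/h^2$.*

*(b) If $\kappa<\kappa^*$, the chain is trapped.*

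Above the threshold, with $h=(np)^{-1/2}$, one draw costs $O(n^2p)$ steps. By the Poincaré inequality, the average of a polynomial number $N$ of independent runs approximates the ERPE with error $O_P(\sqrt{p/N})$.

In contrast, when $n\gg p\log p$ and $\kappa<\kappa^*$, the posterior concentrates near $\beta_0$, yet every state visited in exponential time is at distance at least $c\sqrt p$ from it.

Well below the threshold, the choice of chain is largely irrelevant. Call a kernel *local* if, from every state with $\|\beta-\beta_0\|>L/2$, it jumps into $\{\|\beta-\beta_0\|<L/4\}$ with probability at most $e^{-cp}$. Random walk Metropolis is local for every $h$, because such a jump requires the uniformly distributed direction of the $\beta$-increment to lie in a cone of half-angle $30^\circ$.

**Theorem 3.2.** *Assume (C1)–(C3). There is $\kappa_1>0$ such that, if $\kappa<\kappa_1$, then under light contamination every local $\mu$-invariant chain started from $\nu$ is trapped.*

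## 4 Linear Regression with Known Error Variance

Suppose now that $\sigma=\sigma_0$ is known, and let $\mu_0(d\beta)\propto e^{Q(\beta,\log\sigma_0)}\pi(d\beta)$. One might expect this case to be easier.

**Theorem 4.1.** *Assume (C1)–(C3). The following hold with probability tending to one.*

*(a) There is $c_1>0$ such that, on clean data with $n\le c_1p^{3/2}$, every local $\mu_0$-invariant chain started from $\pi$ is trapped.*

*(b) For every fixed $\epsilon\in(0,1/2)$, one can replace at most $\epsilon n$ responses so that $\mathrm{Ch}(\mu_0)\le e^{-cn}$.*

Thus, for $\alpha<1$ and $p^{1+\alpha/2}\ll n\ll p^{3/2}$, the Metropolis chain that estimates $\sigma$ succeeds, while the chain that is told $\sigma$ fails. Moreover, with $\sigma$ known, any positive fraction of outliers can create a bottleneck, however large $n$ is. By Theorem 2.1(a), a free scale parameter removes all such bottlenecks when the fraction is small.

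## 5 Conclusions

The tuning parameter of the $R^{(\alpha)}$-posterior has a computational cost in addition to its cost in efficiency. A random walk started from the prior needs $n^*\asymp\tau^\alpha p^{1+\alpha/2}$ observations, so vague priors and large $\alpha$ both raise the requirement. The results also favour sampling the scale even when it is known.

The sharp constant uses the Gaussian design, and only the responses are contaminated. The lower bounds concern the stated chains and initial laws. They do not exclude methods that start from a preliminary robust estimate. General fixed designs, and the largest admissible $\epsilon_0$, remain open.

## Appendix A. Approximation of the $\alpha$-Likelihood

Throughout, $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$, $p$, $\theta$ or the contamination. Constants multiplying the small parameters $\delta,\eta$ do not depend on those parameters. Put
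$$u=\beta-\beta_0,\quad v=(\sigma_0^2+\|u\|^2)^{1/2},\quad y=v/L,\quad \ell=s-\log v,\quad \rho=v^2/\sigma^2=e^{-2\ell}.$$
The posterior density is proportional to $e^{-U}$, where $U=-Q+\|\beta\|^2/(2\tau^2)+w(s)$.

A clean residual is $N(0,v^2)$, so the expectation of $Q$ for clean data is
$$\bar Q=nv^{-\alpha}J(\rho),\qquad J(\rho)=\rho^{\alpha/2}\Big[\frac{c_\alpha}{\alpha}(1+\alpha\rho)^{-1/2}-\zeta\Big].$$
Differentiation gives
$$-\nabla_\beta\bar Q=nc_\alpha\sigma^{-2-\alpha}(1+\alpha\rho)^{-3/2}u,\qquad -\partial_s\bar Q=nc_\alpha\sigma^{-\alpha}S(\rho),\tag{2}$$
where
$$S(\rho)=\frac{1-(1-\alpha)\rho}{(1+\alpha\rho)^{3/2}}-\frac{\alpha}{(1+\alpha)^{3/2}}.$$

The derivative $S'(\rho)$ has the sign of $\alpha(1-\alpha)\rho-(2+\alpha)$. It is therefore negative on $[0,1]$ and changes sign at most once. Also $S(1)=0$ and $S(\infty)<0$. Hence $S>0$ on $[0,1)$ and $S<0$ on $(1,\infty]$. Since $J'$ has the sign of $S$, the function $J$ increases up to $J(1)=\zeta/\alpha$ and then decreases.

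**Lemma A.1.** *Let $\delta>0$. Under light contamination, for all $\theta$, all unit vectors $a\in\mathbb R^p$ and all $j+k\le2$,*
$$\sigma^j\big|\partial_s^k(a^T\nabla_\beta)^j(Q-\bar Q)\big|\le\delta n\sigma^{-\alpha},\qquad \sigma^j\big|\partial_s^k(a^T\nabla_\beta)^jQ\big|\le Cn\sigma^{-\alpha}.$$

*Proof.* We have
$$\sigma^{\alpha+j}\partial_s^k(a^T\nabla_\beta)^jQ=\sum_i\psi_{jk}\Big(\frac{x_i-z_i^T\beta}{\sigma}\Big)(a^Tz_i)^j.$$
Each $\psi_{jk}$ is a constant plus a polynomial times a Gaussian, so it has bounded variation.

Fix $T\ge1$ and clip $(a^Tz_i)^j$ to $[-T,T]$. A clean clipped summand is a signed mixture, of total mass $O(T)$, of indicators of intersections of at most two half-spaces in $(z_i,e_i)\in\mathbb R^{p+1}$. This class has VC dimension $O(p)$. The averages therefore converge to their expectations in probability, uniformly in $(\theta,a)$. Replacing $\epsilon_0n$ responses changes such an average by at most $CT\epsilon_0$.

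Whatever the responses are, the average clipping error is at most a constant times
$$\frac1n\sum_i(a^Tz_i)^2-\frac1n\sum_i\min\{(a^Tz_i)^2,T\}.$$
We have $\|n^{-1}\sum z_iz_i^T-I_p\|\to0$ in probability, and the VC argument applies to the second sum. So this difference tends, uniformly in $a$, to $E(e_1^2-T)_+$. The same quantity controls the clipping error of the expectation. Choose $T$ large and then $\epsilon_0$ small. The second bound follows from the boundedness of $\psi_{jk}$. □

From now on we work on this event. Let $\eta>0$ be small and let $\delta$ be small in terms of $\eta$. Put $H=\kappa_ny^{-2-\alpha}=\tau^2\zeta nv^{-2-\alpha}$. Then (2) gives
$$\operatorname{sign}(\ell)\,(-\partial_sQ)\ge c\,n\sigma^{-\alpha}\qquad\text{if }|\ell|\ge\eta/2,\tag{3}$$
$$\|\tau^2\nabla_\beta Q+Hu\|\le C(\eta+\delta)Hv\qquad\text{if }|\ell|\le2\eta.\tag{4}$$

Since $\rho^{-\alpha/2}J(\rho)\to-\zeta$ as $\rho\to\infty$, there is a constant $\rho_1$ such that, for $\delta\le\zeta/4$,
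$$Q\le-\tfrac12\zeta n\sigma^{-\alpha}\ \text{ if }\rho\ge\rho_1,\qquad |Q-\bar Q|\le C\delta nv^{-\alpha}\ \text{ if }\rho\le\rho_1.\tag{5}$$
In particular $Q\le Cn$, so $\mu$ is proper.

Let $M(\beta)=\int e^{Q-w}ds$ and $\mathcal Z=\int M\,d\pi$. The $\beta$-marginal of $\mu$ is $M\pi/\mathcal Z$, and $d\nu/d\mu=\mathcal Z/M$. Moreover,
$$c\,v^{-C}\exp\{nv^{-\alpha}(\zeta/\alpha-C\delta)\}\le M(\beta)\le\exp\{nv^{-\alpha}(\zeta/\alpha+C\delta)\}.\tag{6}$$
The upper bound follows from (5). For the lower bound, integrate over $|\ell|\le\delta$ and use $\sup w'<\infty$.

**Proof of Theorem 2.2.** Take $\delta$ small. By (6), the supremum of $M$ over $\|u\|>\gamma/2$ is at most $e^{-cn}$ times its infimum over $\|u\|\le\gamma/4$. The latter ball has prior mass at least $e^{-Cp\log p}$, and $\int\|u\|\,d\pi=O(\sqrt p)$. Hence $\int_{\|u\|>\gamma/2}\|u\|\,d\mu\to0$. □

## Appendix B. Proof of Theorem 2.1

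We prove a lower bound for a radially tilted posterior. The argument is a vector field version of the Lyapunov method of [3].

**Proposition B.1.** *Let $\kappa>0$, and let $g\ge0$ be a $C^1$ function with compact support in $(0,\infty)$. Put $t=t(y)=1/(1+\kappa_ny^{-2-\alpha}+g(y))$. Suppose that, for some $\gamma_0>0$ and all large $n$,*
$$t+b_n^2t^2\le(1-\gamma_0)y^2\qquad\text{for all }y>0.\tag{7}$$
*Let $\tilde U=U+p\int_0^yxg(x)\,dx$ and $\tilde\mu\propto e^{-\tilde U}$. Then $\mathrm{Ch}(\tilde\mu)\ge c$ under light contamination.*

*Proof.* We choose the small constants $r$, $\eta$, $\delta$ in this order.

**Step 1: a convex core.** Let $\mathcal K=\{\|u\|\le r,\ |s-\log\sigma_0|\le r\}$. The function $\bar Q/n$ is a fixed smooth function of $(\|u\|^2,s)$. By (2) and $S'(1)<0$, its Hessian in $\theta$ at $(\beta_0,\log\sigma_0)$ is at most $-cI$. The same then holds on $\mathcal K$, for a small $r$ independent of $p$.

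The tilt vanishes on $\mathcal K$, because $y\to0$ there. Lemma A.1 therefore shows that $\tilde U$ is convex on $\mathcal K$. A log-concave measure on a convex body of diameter $d$ has Cheeger constant at least $1/d$ [14]. So for every bounded Lipschitz $f$ there is $m$ with
$$\int_{\mathcal K}|f-m|\,d\tilde\mu\le C\int_{\mathcal K}\|\nabla f\|\,d\tilde\mu.\tag{8}$$
For small $r$ and $\eta$, the set $\mathcal K$ contains $\{|\ell|<\eta,\ \|u\|<r\}$.

**Step 2: reduction to a vector field.** For a locally Lipschitz field $X$, put $D(X)=X^T\nabla\tilde U-\operatorname{div}X$. Suppose that
$$\|X\|\le C,\qquad D(X)\ge-C\ \text{ a.e.},\qquad D(X)\ge c\ \text{ a.e. off }\mathcal K.\tag{9}$$
Integration by parts, with cut-offs and Fatou's lemma, gives $\int|f-m|D(X)\,d\tilde\mu\le C\int\|\nabla f\|\,d\tilde\mu$. Together with (8), this proves the proposition.

We build $X=X_1+X_2+X_3$. Write $\Lambda(x)=\min(1,x_+)$ and $R=n^{1/(1+\alpha)}$. Since $\kappa>0$, we have $R/L\to\infty$.

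**Step 3: the scale direction.** Let $X_1$ point along the $s$-axis, with component $\phi(\ell)=\operatorname{sign}(\ell)\Lambda(2|\ell|/\eta-1)$. Then
$$D(X_1)=\phi\cdot(-\partial_sQ+w')-\phi'.$$
By (C2), $\phi w'\ge-C$, because $\phi>0$ implies $\sigma\ge\sigma_0$. With (3), this gives $D(X_1)\ge-C$. Furthermore,
$$D(X_1)\ge c(1+n\sigma^{-\alpha})\quad\text{on }\ \mathcal E=\{\ell>\eta\}\cup\{\ell<-\eta,\ \sigma\le2R\}.\tag{10}$$
On the first set, $w'\ge c$ for large $s$, while $n\sigma^{-\alpha}\to\infty$ for bounded $s$. On the second set, $n\sigma^{-\alpha}\ge2^{-\alpha}R\to\infty$.

**Step 4: the coefficient direction.** Consider the field in the $\beta$-coordinates
$$Y=\frac{u-t\beta_0}{v}.$$
By (7), $t\|\beta_0\|\le v$, so $\|Y\|\le2$. Since $y|t'(y)|\le Ct$, we have $\operatorname{div}Y=(p+O(1))/v$.

The tilt has gradient $gu/\tau^2$. So for $|\ell|\le2\eta$, (4) gives
$$\tau^2\nabla_\beta\tilde U=u/t+\beta_0+E,\qquad\|E\|\le C(\eta+\delta)v/t.$$
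The cross terms cancel in $(u-t\beta_0)^T(u/t+\beta_0)=\|u\|^2/t-t\|\beta_0\|^2$. Using $\tau^2p=L^2$, we obtain
$$D(Y)\ge\frac{\|u\|^2-L^2(t+b_n^2t^2)-C(\eta+\delta)v^2}{\tau^2tv}-\frac Cv.$$

For $\|u\|\ge r/2$, we claim that $\|u\|^2-L^2(t+b_n^2t^2)\ge c_2v^2$, with $c_2>0$ depending only on $r,\gamma_0,\sigma_0$. If $v^2\ge2\sigma_0^2/\gamma_0$, this follows from (7). Otherwise it follows from $L^2t\le v^2y^\alpha/\kappa_n\to0$.

Take $\eta+\delta$ small relative to $c_2$. We have
$$v/t\ge v+\tau^2\zeta nv^{-1-\alpha}\ge cn^{1/(2+\alpha)}.$$
Hence $D(Y)\ge cn^{1/(2+\alpha)}$ on $\{|\ell|\le2\eta,\ \|u\|\ge r/2\}$.

Set $X_2=\chi_2Y$, where $\chi_2=\Lambda(2-|\ell|/\eta)\,\Lambda(2\|u\|/r-1)$. Since $\|\nabla_\beta\chi_2\|\le C/v$,
$$D(X_2)\ge c\chi_2n^{1/(2+\alpha)}-Cv^{-1}\mathbf 1\{|\ell|\le2\eta\}.\tag{11}$$

**Step 5: the far tail.** Let $X_3=\chi_3u/v$ in the $\beta$-coordinates, where $\chi_3=\Lambda(\min(\sigma,v)/R-1)$. On its support,
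$$u^T\beta\ge v^2/2,\qquad p/v=o(v),\qquad n\sigma^{-1-\alpha}\le1.$$
Both $-\nabla_\beta\bar Q$ and the gradient of the tilt are nonnegative multiples of $u$. Lemma A.1 therefore gives
$$D(X_3)\ge c\chi_3R-1/R.\tag{12}$$

**Step 6: verification of (9).** The field $X$ is bounded, and the bounds above give $D(X)\ge-C$.

On $\mathcal E$, the negative terms in (11) and (12) are uniformly $o(1+n\sigma^{-\alpha})$. Indeed, on $|\ell|\le2\eta$, either $v$ is large or $n\sigma^{-\alpha}$ is large. So (10) gives $D(X)\ge c$ on $\mathcal E$.

At almost every other point outside $\mathcal K$, one of two cases occurs. If $|\ell|<\eta$, then $\|u\|\ge r$ and $\chi_2=1$. If $\ell<-\eta$, then $v>\sigma>2R$ and $\chi_3=1$. In both cases $D(X)\to\infty$ uniformly. □

**Proof of (a).** Take $g=0$, so that $(1-t)/t=\kappa_ny^{-2-\alpha}$. Let $\kappa_n^*$ be $\kappa^*$ with $b_n$ in place of $b$. Then
$$\kappa_n\Big(\frac{t+b_n^2t^2}{y^2}\Big)^{1+\alpha/2}=(1-t)t^{\alpha/2}(1+b_n^2t)^{1+\alpha/2}\le\kappa_n^*\to\kappa^*.$$
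Since $\kappa>\kappa^*$, condition (7) holds. □

**Proof of (b), lower bound.** The function $K$ is strictly log-concave on $(0,1)$ and vanishes at both ends. So $\{y:H_0(y)\ge\kappa y^{-2-\alpha}\}$ is a compact interval $[y_1,y_2]\subset(0,\infty)$. Choose $g$ as in Proposition B.1 with
$$\kappa y^{-2-\alpha}+g(y)>H_0(y)\ \text{ for all }y>0,\qquad \int yg(y)\,dy\le\Delta(\kappa)+\gamma/2.$$

The ratio $(t+b_n^2t^2)/y^2$ converges locally uniformly to a continuous function that is everywhere less than one. It is also at most $C\min(y^\alpha,y^{-2})$. Thus (7) holds.

The function $\log(d\tilde\mu/d\mu)$ has oscillation $p\int yg$. The perturbation argument of Holley and Stroock [13], which is immediate from our definition of $\mathrm{Ch}$, gives
$$\mathrm{Ch}(\mu)\ge e^{-p\int yg}\,\mathrm{Ch}(\tilde\mu)\ge e^{-p(\Delta(\kappa)+\gamma)}.$$

**Proof of (b), upper bound.** Under $\pi$, the variable $\|u\|^2/\tau^2$ is noncentral chi-square. For $x>-1$,
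$$\frac1p\log\int e^{-xpy^2/2}d\pi\to-\frac12\log(1+x)-\frac{b^2x}{2(1+x)}.$$
By the Gärtner–Ellis theorem [9], $y$ satisfies a large deviation principle at speed $p$, with rate
$$I(y)=\sup_{x>-1}\Big[-\frac{xy^2}{2}+\frac12\log(1+x)+\frac{b^2x}{2(1+x)}\Big].$$
The supremum is attained at $x=H_0(y)$, so $I'(y)=-yH_0(y)$.

Put $F(y)=I(y)-\kappa y^{-\alpha}/\alpha$. Then $F(y_1)-F(y_2)=\Delta(\kappa)$, and $F(y)\to-\infty$ as $y\to0$. Fix $y_0<y_1$ with $F(y_0)<F(y_2)$. By (6), for each nondegenerate compact interval $\mathcal I\subset(0,\infty)$,
$$p^{-1}\log\{\mathcal Z\mu(y\in\mathcal I)\}=-\min_{\mathcal I}F+O(\delta)+o(1).$$

Let $f$ increase linearly in $y$ from $0$ to $1$ across $[y_1-\eta,y_1+\eta]$, and be constant on either side. Then
$$\mathrm{Ch}(\mu)\le\frac{C\,\mu(|y-y_1|\le\eta)}{\min\{\mu(y\le y_1-\eta),\ \mu(y\ge y_1+\eta)\}}.$$
Bound the denominator from below using intervals around $y_0$ and $y_2$. For small $\eta$ and $\delta$, the right side is at most $e^{-p(\Delta(\kappa)-\gamma)}$. □

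## Appendix C. Proofs for Section 3

**Proof of Theorem 3.1(a).** We have $Q\le Cn$ everywhere, and $Q\ge-\zeta n$ for $s\in[0,1]$. Hence $\mathcal Z\ge e^{-Cn}$, and $\nu\le W\mu$ with $W=e^{C_1n}$. By (5), there is a constant $s_1$ such that $\mathcal G=\{s\ge-s_1\}$ satisfies
$$\varrho:=\mu(\mathcal G^c)\le e^{-(C_1+2)n}.$$

On $\{s\ge-s_1-1\}$, Lemma A.1 gives $\|\nabla^2U\|\le Cn$. Fix $\theta\in\mathcal G$. With probability at least $1/4$, both $\xi^T\nabla U(\theta)\le0$ and $\|\xi\|^2\le4(p+1)$. On that event, $U(\theta+h\xi)-U(\theta)\le Cnh^2p\le C$. So proposals from $\mathcal G$ are accepted with probability at least a constant $a_0>0$.

We now use the close coupling argument of [2]. Let $\theta,\theta'\in\mathcal G$, with $\|\theta-\theta'\|\le a_0h$ and $U(\theta)\le U(\theta')$. Their proposal laws differ by at most $a_0/2$ in total variation. Every proposed point is at least as likely to be accepted from $\theta'$ as from $\theta$. Allowing for laziness,
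$$\|P(\theta,\cdot)-P(\theta',\cdot)\|_{TV}\le1-a_0/4.$$

Let $\mu(B)\le1/2$. Let $B_1\subset B\cap\mathcal G$ and $B_2\subset B^c\cap\mathcal G$ consist of the points from which the chain crosses to the other side with probability less than $a_0/8$. These two sets are at distance at least $a_0h$.

Put $m=\mu(\mathcal G\setminus(B_1\cup B_2))$. Theorem 2.1(a), applied to a truncated distance from $B_1$, gives $m+\varrho\ge ch(\mu(B)-m-\varrho)$. By reversibility,
$$\int_BP(\theta,B^c)\,d\mu\ge\frac{a_0m}{16}\ge\Phi\,(\mu(B)-\varsigma),\qquad \Phi=ch,\quad\varsigma=C\varrho/h.$$
For a lazy reversible chain with $\nu\le W\mu$, such a bound implies [14, Corollary 1.5]
$$\|\nu P^k-\mu\|_{TV}\le W\varsigma+W(1-\Phi^2/2)^k.$$
Since $h\ge n^{-A}$, the claim follows. □

**Proof of Theorem 3.2.** We use the standard bottleneck argument, as in [4, 7]. Let
$$\mathcal S=\{L/4\le\|u\|\le L/2\},\qquad \mathcal A=\{3L/4\le\|u\|\le(b+2)L\}.$$
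Then $\nu(\mathcal A)\to1$. By (6), $M\ge p^{-C}$ on $\mathcal A$ and $M\le e^{C\kappa_np}$ on $\mathcal S$. Anderson's inequality gives $\pi(\mathcal S)\le\Pr(\chi_p^2\le p/4)\le e^{-cp}$.

By the invariance of $\mu$, for every $k$,
$$\Pr(\theta^{(0)}\in\mathcal A,\ \theta^{(k)}\in\mathcal S)\le p^C\mathcal Z\mu(\mathcal S)=p^C\int_{\mathcal S}M\,d\pi\le p^Ce^{(C\kappa_n-c)p}.\tag{13}$$
This is exponentially small when $\kappa$ is below a constant $\kappa_1$. To reach $\|u\|\le L/2$, the chain must enter $\mathcal S$ or jump over it. A union bound over $k$, together with locality, finishes the proof. □

**Proof of Theorem 3.1(b).** Theorem 3.2 covers $\kappa=0$, so let $0<\kappa<\kappa^*$. We confine the chain to a box in three summary statistics.

**Step 1: the box.** Choose $t\in(0,1)$ with $K(t)>\kappa$. Let $a=\beta_0/\|\beta_0\|$, or any unit vector if $\beta_0=0$, and let $u_\perp=u-(a^Tu)a$. Define
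$$V_1=-a^Tu/L,\qquad V_2=\|u_\perp\|^2/L^2,\qquad V_3=s-\log\max(v,L\sqrt t/2),$$
$$\mathcal B=\{tb-\eta_0\le V_1\le b+1,\quad t\le V_2\le2,\quad|V_3|\le\eta\}.$$
On $\mathcal B$ we have $V_3=\ell$, $\sigma\asymp v\asymp L$ and $n\sigma^{-\alpha}\asymp p$. Also $y\ge(t+b^2t^2)^{1/2}-\eta_0$. Since $K(t)>\kappa$, a small $\eta_0>0$ ensures that
$$t(1+H)\le1-c\quad\text{on }\mathcal B.\tag{14}$$
We choose $\eta$, and then $\delta$, after $\eta_0$.

Under $\nu$, $(V_1,V_2)\to(b,1)$ in probability. By (5), (6) and the strict maximum of $J$ at $1$, we also have $\nu(|V_3|\le\eta/2)\to1$. So, with probability tending to one, the chain starts at a fixed distance from all six faces of $\mathcal B$.

**Step 2: the mean step.** Laziness only halves the moments of the increments, so we ignore it. Fix $\theta\in\mathcal B$ and put
$$N=\|\xi_\beta\|/\sqrt p+|\xi_s|,\qquad \Gamma=U(\theta+h\xi)-U(\theta),\qquad \omega=\min(1,e^{-\Gamma}).$$
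The variable $N$ is sub-Gaussian, uniformly in $p$. By (1), $hp\to0$.

Lemma A.1 and (C2) give $\|\nabla_\beta U(\theta)\|=O(\sqrt p)$ and $|\partial_sU(\theta)|=O(p)$. Along the segment from $\theta$ to $\theta+h\xi$, they bound the $\beta\beta$, $\beta s$ and $ss$ blocks of $\nabla^2U$ by $Ce^{CN}$ times $1$, $\sqrt p$ and $p$, respectively. Hence
$$\Gamma=h\xi^T\nabla U(\theta)+O(h^2pe^{CN})=O(hpe^{CN}).$$

By (4),
$$\tau^2\nabla_\beta U(\theta)=(1+H)u+\beta_0+E,\qquad\|E\|\le C(\eta+\delta)L.\tag{15}$$
Projecting on $u_\perp$ gives $\|\nabla_\beta U(\theta)\|\ge c\sqrt p$. The linear term of $\Gamma$ is therefore a centred normal variable whose standard deviation is much larger than $h^2p$. It follows that $\omega\to1$ in probability and $\mathbb E[\omega\mathbf 1\{\Gamma>0\}]\to1/2$, uniformly on $\mathcal B$.

Gaussian integration by parts gives
$$\mathbb E[h\xi\omega]=-h^2\,\mathbb E[\nabla U(\theta+h\xi)\,\omega\mathbf 1\{\Gamma>0\}].$$
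Thus the mean step is $-\tfrac{h^2}2(\nabla_\beta U+o(\sqrt p))$ in $\beta$, and $-\tfrac{h^2}2(\partial_sU+o(p))$ in $s$.

**Step 3: inward drift.** Write $dV_j$ for the increment of $V_j$ in one step. From (15) and $\mathbb E[\omega\|\xi_\perp\|^2]=p+o(p)$,
$$\mathbb E\,dV_1=\frac{h^2}{2\tau^2}\big[b-(1+H)V_1+O(\eta+\delta)+o(1)\big],$$
$$\mathbb E\,dV_2=\frac{h^2}{\tau^2}\big[1-(1+H)V_2+O(\eta+\delta)+o(1)\big].$$
The logarithm in $V_3$ has mean increment $O(h^2)$, by Taylor's formula. Therefore
$$\mathbb E\,dV_3=\frac{h^2}{2}\big[\partial_sQ+o(p)\big].$$

Put $m_1=m_2=h^2$ and $m_3=h^2p$. By (14) and (3), there is $\eta_1>0$ with the following property. At points of $\mathcal B$ where $V_j$ is within $\eta_1$ of one of its two bounds, its drift points inward and has size at least $cm_j$.

**Step 4: the exit time.** The increments satisfy
$$|dV_1|\le h|\xi'|/L,\qquad |dV_2|\le Ch|\xi''|/L+Ch^2N^2,\qquad |dV_3|\le ChN,$$
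where $\xi'$ and $\xi''$ are standard normal. Consequently $\mathbb E[(dV_j)^2e^{p|dV_j|}]\le Cm_j/p$.

We conclude by exponential drift, as in [12]. For each face, let $G$ be the signed distance of the relevant $V_j$ from that face, positive inside. At points of $\mathcal B$ with $G\le\eta_1$, a small fixed $\lambda\in(0,1)$ gives
$$\mathbb Ee^{-\lambda p\,dG}\le1-c\lambda pm_j+C\lambda^2pm_j\le1.$$
Elsewhere in $\mathcal B$ this expectation is bounded.

Let $\Psi$ be the sum of $e^{-\lambda pG}$ over the six faces. Its mean increment on $\mathcal B$ is at most $Ce^{-\lambda\eta_1p}$, and $\Psi\ge1$ outside $\mathcal B$. By optional stopping, the probability of leaving $\mathcal B$ within $k$ steps is at most
$$\Psi(\theta^{(0)})+Cke^{-\lambda\eta_1p}.$$
This tends to zero for $k\le e^{cp}$ with $c$ small. Since $\|u\|\ge L\sqrt t$ on $\mathcal B$, the chain is trapped. □

## Appendix D. Proof of Theorem 4.1

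Put $\lambda_0=c_\alpha\sigma_0^{-\alpha}/\alpha$. Then $\mu_0\propto M_0\pi$, where
$$M_0(\beta)=\exp\Big\{\lambda_0\sum_ie^{-\alpha(x_i-z_i^T\beta)^2/(2\sigma_0^2)}\Big\}\ge1.$$

**(a)** For $x\in[0,1]$ we have $e^{\lambda_0x}\le1+(e^{\lambda_0}-1)x$. Averaging over the clean data gives, on the shell $\mathcal S$ of Appendix C,
$$\mathbb EM_0(\beta)\le\exp\{n(e^{\lambda_0}-1)(1+\alpha v^2/\sigma_0^2)^{-1/2}\}\le e^{Cn/\sqrt p}.$$
For small $c_1$, Markov's inequality yields $\int_{\mathcal S}M_0\,d\pi\le e^{-cp}$ with probability tending to one. The argument around (13) now applies, with $M_0$ in place of $M$.

**(b)** Let $q(x)=\lambda_0(1+\alpha+\alpha x^2/\sigma_0^2)^{-1/2}$. Choose a constant $R\ge1$ with $q(R)<\epsilon q(1)/2$, and a point $\beta_1$ with $\|\beta_1-\beta_0\|=4R$. Replace the first $\lfloor\epsilon n\rfloor$ responses by $z_i^T\beta_1+\sigma_0e_i$.

Applying Lemma A.1 to the two subsamples gives, uniformly in $\beta$,
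$$n^{-1}\log M_0(\beta)=\epsilon q(\|\beta-\beta_1\|)+(1-\epsilon)q(\|\beta-\beta_0\|)+o_P(1).$$
The main term is at least $\epsilon q(1)$ on the unit balls around $\beta_0$ and $\beta_1$. It is at most $q(R)$ on the shell $\{R\le\|\beta-\beta_1\|\le2R\}$, which separates these balls.

The prior masses of the three sets agree up to factors $e^{O(p)}=e^{o(n)}$. A test function that increases linearly across the shell therefore gives $\mathrm{Ch}(\mu_0)\le e^{-cn}$. □
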